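# Shadows of Crossing Frequencies: The Delays Certified by Legendre Integral Quadratic Constraints at High Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Legendre projection filter yields a hierarchy of linear matrix inequalities (LMIs) for the stability of $\dot X(t)=AX(t)+BX(t-h)$. This paper asks which delays are missed at order $N$. At every order, each crossing frequency excludes a set of delays given by one explicit polynomial inequality, which we call its shadow. We then consider an end of a stability pocket where one simple pair of roots crosses the imaginary axis transversally, and attach to it an explicit index $\mu$. If $\mu<1$, then for all large $N$ the LMIs miss the shadow and nothing else on the stable side of this end. The certified endpoint is therefore a root of the polynomial, and upper and lower ends converge at rates that differ by a factor of order $N^4$. If $\mu\ge1$, the leading coefficient of the gap is obtained in closed form. The order from which these two statements hold is not quantified.

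## 1. Introduction

A delay can be viewed as a transport equation in feedback with an ordinary differential equation. Projecting the transported state on Legendre polynomials gives a hierarchy of LMI stability tests (Seuret and Gouaisbaut, 2015; Safi et al., 2017). Barreau et al. (2020) derived these tests from a projection filter and two Integral Quadratic Constraints (IQCs), using the terminal costs of Scherer and Veenman (2018). They pointed out that the IQCs involve only finitely many projections, so that the certificate also covers systems other than the delay.

This robustness has a price, which is visible in their Table 1. At order 5, the stability pocket $[1.117,1.264]$ is certified as $[1.123,1.264]$: the upper end is correct to three decimals and the lower end is not. It is natural to ask what these numbers are, and why the two ends behave differently.

The closest result is due to Bajodek et al. (2022). They proved that each exponentially stable delay is certified at some order, and they bounded that order from above. Reading delay LMIs as frequency-domain tests goes back at least to Zhang et al. (2001), and Zhang et al. (2003) bounded the conservatism of tests built on Padé approximants. For the links between Legendre and Padé models, see Bajodek et al. (2021) and Provoost and Michiels (2024). To our knowledge, neither the endpoints certified by the Legendre hierarchy nor their sharp asymptotics have been determined.

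We determine the asymptotics at every simple transversal crossing that ends a pocket, for matrices of any size. Under an explicit condition on the crossing, we also determine the endpoint exactly for all large orders.

Section 2 states the problem and Section 3 the two theorems. Section 4 studies the filter near a crossing, and Section 5 completes the proof. Section 6 compares the formulas with published values.

**Notation:** $\mathbb S^n_+$ is the set of real symmetric positive definite matrices, and $|X|_R^2=X^*RX$. The Legendre polynomials on $[0,1]$, with $\mathcal L_k(1)=1$, are denoted by $\mathcal L_k$. The spherical Bessel functions are $\mathsf j_k$ and $\mathsf y_k$. The constants $c,C>0$ may change from line to line. They never depend on $N$, $h$, $\omega$ or the trajectory, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Problem Statement

For $A,B\in\mathbb R^{n\times n}$ and $h>0$, consider
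$$\dot X(t)=AX(t)+BX(t-h),\qquad \chi(s,h)=sI-A-e^{-sh}B. \tag{1}$$
Let $z(\theta,t)=X(t-h\theta)$, $w=z(1,\cdot)$ and $\Omega_k=\int_0^1z\mathcal L_k\,d\theta$. The plant and the filter of order $N$ obey
$$\dot X=AX+Bw,\qquad h\dot\Omega_k=(-1)^kX-w+\sum_{j<k}(2j+1)\big(1-(-1)^{k+j}\big)\Omega_j . \tag{2}$$
With $\xi=\operatorname{col}(\Omega_0,\dots,\Omega_N)$ and $\zeta=\operatorname{col}(\xi,X)$, we write (2) as $\dot\zeta=\mathcal A\zeta+\mathcal Bw$, where $w$ is now a free input. Set $\|\xi\|_R^2=\sum_{k=0}^N(2k+1)|\Omega_k|_R^2$ and
$$q(\zeta,w)=\big(|w|_S^2-|X|_S^2\big)+\big(\|\xi\|_R^2-|X|_R^2\big).$$

**Definition 1.** The delay $h$ is *certified at order $N$*, written $h\in\mathcal H_N$, if there exist $P=P^\top$ and $S,R\in\mathbb S^n_+$ such that
$$2\zeta^\top P(\mathcal A\zeta+\mathcal Bw)<q(\zeta,w)\quad\text{for all }(\zeta,w)\ne0, \tag{3a}$$
$$\zeta^\top P\zeta+h\|\xi\|_S^2>0\quad\text{for all }\zeta\neq0. \tag{3b}$$

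These are the LMIs of Theorem 1 of Barreau et al. (2020), with the multipliers and terminal cost of their Lemmas 1 and 2, after replacing $S$ by $hS$.

We study $\mathcal H_N$ one end of a pocket at a time.

**Assumption 1.** $\mathcal I\subset[0,\infty)$ is a compact interval of positive length with an endpoint $h_*>0$. System (1) is exponentially stable for $h\in\mathcal I\setminus\{h_*\}$; for $h=0$ this means that $A+B$ is Hurwitz. At $h_*$, the only roots of $\det\chi$ with $\operatorname{Re}s\ge0$ are $\pm i\omega_*$, with $\omega_*>0$. They are simple, and the root $s(h)$ through $i\omega_*$ satisfies $\operatorname{Re}s'(h_*)\ne0$.

Put $\varsigma=1$ if $h_*=\max\mathcal I$ (an *upper end*) and $\varsigma=-1$ otherwise (a *lower end*). Let $x$ and $v^*$ be right and left null vectors of $\chi_*=\chi(i\omega_*,h_*)$, normalized by $v^*\partial_s\chi(i\omega_*,h_*)x=1$. Define
$$f^*=e^{-i\omega_*h_*}v^*B,\qquad \gamma=f^*x,\qquad\kappa=|f^*\bar x| .$$
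Since $s'(h_*)=-i\omega_*\gamma$, we have $\gamma=\gamma_1+i\varsigma\gamma_2$ with $\gamma_1\in\mathbb R$ and $\gamma_2>0$. The results are expressed with
$$\mu=\frac{\max(\kappa,|\gamma|)-\gamma_1}{\gamma_2},\qquad u_*=\frac{\omega_*h_*}2,\qquad \mathcal E_N=\left(\frac{u_*^N}{(2N-1)!!}\right)^2 . \tag{4}$$

## 3. Shadow Theorems

For $u>0$ and real $\varphi$, define
$$g_{-1}=\frac{\cos\varphi}u,\qquad g_0=\frac{\sin\varphi}u,\qquad g_{k+1}=\frac{2k+1}u\,g_k-g_{k-1},$$
$$F_N(u,\varphi)=\sum_{k=0}^N(2k+1)g_k^2. \tag{5}$$
Then $u^{2N+2}(F_N-1)$ is a polynomial in $u$. The Bessel functions obey the same recurrence, and comparing initial values gives
$$g_k=\mathsf j_k(u)\cos(\varphi-u)-\mathsf y_k(u)\sin(\varphi-u). \tag{6}$$
We also use the classical identities (DLMF, §§10.54, 10.60)
$$\int_0^1e^{-2iu\theta}\mathcal L_k(\theta)\,d\theta=e^{-iu}(-i)^k\mathsf j_k(u),\qquad\sum_{k\ge0}(2k+1)\mathsf j_k(u)^2=1. \tag{7}$$

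A *harmonic* of frequency $\omega\neq0$ is a complex pair $(\zeta,w)$ with $i\omega\zeta=\mathcal A\zeta+\mathcal Bw$. Inequality (3a) implies $q>0$ on all nonzero harmonics. Throughout, $u=\omega h/2$.

**Lemma 1.** *For a harmonic with $\omega>0$, written as $w=e^{-2i\varphi}(X+\delta)$,*
$$\|\xi\|_R^2=F_N|X|_R^2+\operatorname{Re}\big[(F_N+\tfrac i2\partial_\varphi F_N)X^*R\delta\big]+\nu|\delta|_R^2, \tag{8}$$
*where $\nu(u)=\frac14\sum_{k=0}^N(2k+1)(\mathsf j_k^2+\mathsf y_k^2)$.*

*Proof.* Write $\Omega_k=(-i)^kG_k$. For $k\ge1$, (2) gives $h(\dot\Omega_{k+1}-\dot\Omega_{k-1})=2(2k+1)\Omega_k$. Together with the equations for $\Omega_0$ and $\Omega_1$, this shows that $G_k$ obeys the recurrence of $g_k$, with $G_{-1}=(X+w)/(2u)$ and $G_0=(X-w)/(2iu)$. Hence
$$G_k=e^{-i\varphi}\big[g_kX+\tfrac12(g_k+i\partial_\varphi g_k)\delta\big],$$
as one checks for $k=-1,0$. Expanding the squares and using (6) gives (8). □

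**Theorem 1.** *Let $\det(i\omega_0I-A-e^{-2i\varphi}B)=0$ with $\omega_0>0$ and $\varphi$ real. For every $N\ge0$, (3a) is infeasible on the* shadow
$$\{h>0:\ F_N(\omega_0h/2,\varphi)\le1\}.$$
*The shadow contains every $h\ge2(N+1)/\omega_0$. It also contains a neighborhood of each $h>0$ with $e^{-i\omega_0h}=e^{-2i\varphi}$.*

*Proof.* A null vector $X$ and $w=e^{-2i\varphi}X$ define a nonzero harmonic. By (8), it satisfies $q=(F_N-1)|X|_R^2$, which proves the first claim.

Let $\Phi_k=u^2(g_k^2+g_{k+1}^2)-2(k+1)u\,g_kg_{k+1}$. Then $\Phi_{-1}=1$, and the recurrence gives $\Phi_{k-1}-\Phi_k=(2k+1)g_k^2$. Thus $1-F_N=\Phi_N$, which is nonnegative for $u\ge N+1$.

Finally, if $\varphi\equiv u$ modulo $\pi$, then $F_N<1$ by (6) and (7), because $\mathsf j_{N+1}$ and $\mathsf j_{N+2}$ have no common positive zero. □

In a shadow, a signal with the gain of a delay and a destabilizing phase passes both IQCs. The main result says when this is the only obstruction.

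**Theorem 2.** *Let Assumption 1 hold. For large $N$, let $\hat h_N$ be the root of $F_N(\omega_*h/2,u_*)=1$ in $\mathcal I$ that is closest to $h_*$. Then*
$$\frac{|\hat h_N-h_*|}{h_*}\sim\begin{cases}\dfrac{u_*^2}{16N^4}\,\mathcal E_N&\text{at an upper end},\\[2mm] \mathcal E_N&\text{at a lower end}.\end{cases} \tag{9}$$

*(i) If $\mu<1$, then for all sufficiently large $N$,*
$$\mathcal H_N\cap\mathcal I=\{h\in\mathcal I:\ h>0,\ |h-h_*|>|\hat h_N-h_*|\}.$$

*(ii) If $\mu\ge1$, let $\Lambda_*=(\mu-\varsigma)^2/(4\mu)$. For each $\epsilon>0$ and all sufficiently large $N$, a positive $h\in\mathcal I$ is certified if $|h-h_*|\ge(\Lambda_*+\epsilon)h_*\mathcal E_N$, and is not certified if $|h-h_*|\le(\Lambda_*-\epsilon)h_*\mathcal E_N$.*

**Remark 1.** If $B$ has rank one, or if $x$ can be chosen real, then $\kappa=|\gamma|$. In that case $\mu<1$ is equivalent to $\operatorname{Im}s'(h_*)<0$: the frequency of the critical root decreases with the delay. In case (i), the relative gap depends on the plant only through $\omega_*h_*$ and $\varsigma$. ■

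**Remark 2.** The infeasibility statements use (3a) alone, so no other terminal cost can improve on them. The feasibility statements include (3b). A bounded pocket is treated by cutting it at an interior point and applying the theorem to each half. ■

Sections 4 and 5 prove Theorem 2. From now on Assumption 1 holds and $N$ is large.

## 4. The Filter Near a Crossing

### 4.1 The ends of the shadow

Define
$$\mathsf T=\sum_{k>N}(2k+1)\mathsf j_k^2,\qquad\mathsf Q=-\sum_{k\le N}(2k+1)\mathsf j_k\mathsf y_k,\qquad\mathsf Y=\sum_{k\le N}(2k+1)\mathsf y_k^2,$$
$$\mathsf D=\sqrt{\mathsf Q^2+\mathsf T(\mathsf Y-1)},\qquad\vartheta_\pm=\arctan\frac{-\mathsf Q\pm\mathsf D}{\mathsf Y-1}.$$
By (6) and (7), for $|\vartheta|<\pi/2$,
$$F_N(u,u+\vartheta)-1=\cos^2\vartheta\,\big[(\mathsf Y-1)\tan^2\vartheta+2\mathsf Q\tan\vartheta-\mathsf T\big].$$
Once $\mathsf Y>1$, it follows that $F_N\le1$ exactly for $\vartheta_-\le\vartheta\le\vartheta_+$, and that $\partial_\varphi F_N=\pm2\mathsf D$ at $\vartheta=\vartheta_\pm$.

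The power series (DLMF, §10.53) give, uniformly for bounded complex $u\neq0$,
$$\mathsf j_k=\frac{u^k}{(2k+1)!!}\big(1+O(1/k)\big),\qquad\mathsf y_k=-\frac{(2k-1)!!}{u^{k+1}}\big(1+O(1/k)\big). \tag{10}$$
Let $\mathcal E_N(u)$ be defined as in (4), with $u$ in place of $u_*$. Uniformly on a complex neighborhood of $u_*$,
$$\mathsf T\sim\frac{u^2\mathcal E_N(u)}{8N^3},\qquad\mathsf Q\sim\mathsf D\sim\frac Nu,\qquad\mathsf Y\sim4\nu\sim\frac{2N}{u^2\mathcal E_N(u)}, \tag{11}$$
and therefore
$$\vartheta_+\sim\frac{\mathsf T}{2\mathsf Q}\sim\frac{u^3\mathcal E_N(u)}{16N^4},\qquad\vartheta_-\sim-u\,\mathcal E_N(u).$$
These functions are analytic. By Cauchy's estimates, on a smaller neighborhood $\mathsf D'=O(N)$, and $\vartheta_\pm$, $\vartheta_\pm'$, $\vartheta_\pm''$ tend uniformly to zero.

In particular, $u+\vartheta_\pm(u)$ is increasing near $u_*$. So $\hat u=\omega_*\hat h_N/2$ is the solution of $\hat u+\vartheta_\varsigma(\hat u)=u_*$. Since $\hat u-u_*=o(1/N)$, we have $\mathcal E_N(\hat u)\sim\mathcal E_N$, and (9) follows.

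By Theorem 1, no delay in the closed interval between $h_*$ and $\hat h_N$ is certified. It remains to treat the delays $h\in\mathcal I$ with
$$\Delta:=\varsigma(\hat h_N-h)>0.$$

### 4.2 Harmonics near the crossing

The *box* is the set $|\omega-\omega_*|\le N^{-2}$, $|h-h_*|\le N^{-2}$. Put $\nu_*=\nu(u_*)$, $\hat{\mathsf D}=\mathsf D(\hat u)$ and $r_N=u_*\mathcal E_N$. By (11), uniformly in the box,
$$\nu\sim\nu_*\asymp N/\mathcal E_N,\qquad \mathsf D\sim\hat{\mathsf D}\asymp N,\qquad\mathsf D/(2\nu)\sim r_N. \tag{12}$$
In the box we write harmonics as $w=p(X+\delta)$, with $p=e^{-2i(u+\vartheta_\varsigma(u))}$. Lemma 1 then gives the exact formulas
$$\|\xi\|_R^2-|X|_R^2=\operatorname{Re}\big[(1+i\varsigma\mathsf D)X^*R\delta\big]+\nu|\delta|_R^2, \tag{13}$$
$$q=\operatorname{Re}\big[X^*(2S+R+i\varsigma\mathsf DR)\delta\big]+|\delta|^2_{S+\nu R}. \tag{14}$$

**Lemma 2.** *There are sequences $f_N\to f$ and $\gamma_N\to\gamma$ with the following property. For $(\omega,h)$ in the box with $\Delta>0$, let $\rho=|\omega-\omega_*|+\Delta$ and*
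$$\lambda=i(\omega-\omega_*)+i\omega_*\gamma_N(h-\hat h_N).$$
*The harmonics are parametrized by $\delta\in\mathbb C^n$ through*
$$X=\beta x+\Theta\delta,\qquad\beta=f_N^*\delta/\lambda, \tag{15}$$
*where $\Theta=\Theta(N,\omega,h)$ satisfies $\|\Theta\|\le C$. Moreover,*
$$|\lambda|\asymp\rho,\qquad \operatorname{Re}\lambda=(\omega_*\gamma_2+o(1))\Delta,\qquad \rho|X|\le C|\delta|.$$

*Proof.* At $(\omega_*,\hat h_N)$, $p$ equals $p_*=e^{-i\omega_*h_*}$. The plant equation thus reads
$$(\chi_*+\Xi)X=pB\delta,\qquad\Xi=i(\omega-\omega_*)I-(p-p_*)B=O(\rho).$$
With $k_N=1+\vartheta_\varsigma'(\hat u)\to1$, Taylor's formula gives
$$p-p_*=-ik_Np_*\big[\hat h_N(\omega-\omega_*)+\omega_*(h-\hat h_N)\big]+O(\rho^2).$$
Since $v^*x=1-h_*\gamma$, we obtain $v^*\Xi x=m_N\lambda+O(\rho^2)$, where
$$m_N=1+(k_N\hat h_N-h_*)\gamma\to1,\qquad\gamma_N=k_N\gamma/m_N.$$
The estimates on $\lambda$ follow from $\operatorname{Im}\gamma=\varsigma\gamma_2\ne0$. As $\chi_*$ has rank $n-1$, a Schur complement gives
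$$(\chi_*+\Xi)^{-1}=\frac{xv^*}{m_N\lambda}+O(1).$$
This is (15) with $f_N^*=f^*/m_N$, and the bound on $X$ follows. □

## 5. Generating the Optimal Multipliers

When $\mu\ge1$, set
$$\Lambda=\frac{(\mu-1)^2}{4\mu},\qquad\Gamma=2\gamma_2\Lambda=\frac{\gamma_2}{2}\Big(\mu+\frac1\mu\Big)-\gamma_2.$$
We have $\Lambda_*=\Lambda+(1-\varsigma)/2$. By (9), part (ii) is therefore equivalent to the same statement with $\Delta$ and $\Lambda$ in place of $|h-h_*|$ and $\Lambda_*$.

### 5.1 An obstruction beyond the shadow

**Lemma 3.** *Let $\mu>1$ and $\epsilon>0$. For large $N$, (3a) is infeasible whenever $0<\Delta\le(\Lambda-\epsilon)h_*\mathcal E_N$.*

*Proof.* Otherwise there is a feasible sequence $(N,h)$ along which $\omega_*\gamma_2\Delta/r_N\to\Gamma'\in[0,\Gamma)$.

*Step 1: the limit problem.* Consider the nonempty open convex set
$$\mathcal K=\{(a,b)\in\mathbb C^2:\ \operatorname{Re}a+|b|<0,\ \ |a-i\varsigma|+|b|<1\}$$
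and the real-linear function $\operatorname{Re}(a\gamma+bf^*\bar x)$. On the closure of $\mathcal K$, this function takes the value $-\gamma_2$ at $(i\varsigma,0)$. It also takes the value $\Gamma$:

- If $\kappa\le|\gamma|$, then $\mu>1$ forces $\gamma_1<0$. Take $a=i\varsigma+\bar\gamma/|\gamma|$ and $b=0$. The value is $|\gamma|-\gamma_2=\Gamma$.
- If $\kappa>|\gamma|$, take $|b|=(1-\mu^{-2})/2$ with $bf^*\bar x=|b|\kappa$, and $a=-|b|+i\varsigma(1-1/\mu)$.

Hence there is $(a_0,b)\in\mathcal K$ such that $\lambda_0=a_0\gamma+bf^*\bar x$ has real part $\Gamma'$. Choose $\omega$ with $\operatorname{Im}\lambda=r_N\operatorname{Im}\lambda_0$. Then $(\omega,h)$ lies in the box and $\lambda/r_N\to\lambda_0$.

*Step 2: an exact harmonic.* Fix a closed disc centered at $a_0$ on which $(a,b)\in\mathcal K$. For $a$ in this disc, the real-linear equation
$$X=x+r_N\Theta(aX+b\bar X)$$
has a unique solution $X(a)$, which is continuous in $a$ and tends uniformly to $x$. The map
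$$a\mapsto f_N^*\big(aX(a)+b\overline{X(a)}\big)-\lambda/r_N$$
converges uniformly to $\gamma(a-a_0)$. By Brouwer's theorem it has a zero in the disc. At this zero, $\delta=r_N(aX+b\bar X)$ satisfies (15) with $\beta=1$, so it defines a nonzero harmonic.

*Step 3: the sign of $q$.* Since $S$ and $R$ are real, $X$ and $\bar X$ have the same weighted norms. For large $N$, the first inequality in $\mathcal K$ gives
$$|w|_S\le(|1+r_Na|+r_N|b|)\,|X|_S\le|X|_S.$$
Let $d=(1-i\varsigma\mathsf D)/(2\nu)$, so that $d/r_N\to-i\varsigma$. The right side of (13) equals $\nu(|\delta+dX|_R^2-|d|^2|X|_R^2)$. It is nonpositive, because the second inequality in $\mathcal K$ gives $|r_Na+d|+r_N|b|\le|d|$.

Thus $q\le0$ for all $S,R\in\mathbb S^n_+$, a contradiction. □

### 5.2 The frequency-domain inequality

Call a positive $h\in\mathcal I$ *admissible* if $\Delta>0$ in case (i), or if $\Delta\ge(\Lambda+\epsilon)h_*\mathcal E_N$ in case (ii). It remains to certify all admissible delays. Constants may now depend on $\epsilon$.

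**Lemma 4.** *Let $t_1>0$, $t_2=|\gamma-t_1|$ and $\eta=(\gamma-t_1)/t_2$. If $t_1+t_2>\kappa$, there exist $S_0,R_0\in\mathbb S^n_+$ with*
$$x^*(S_0+\eta R_0)=f^*,\qquad x^*R_0x=t_2 .$$

*Proof.* We first define both forms on the real span $\mathcal V$ of $\operatorname{Re}x$ and $\operatorname{Im}x$. Prescribe $x^*S_0x=t_1$ and $x^*R_0x=t_2$. If $\dim\mathcal V=2$, also prescribe
$$x^*S_0\bar x=\frac{t_1}{t_1+t_2}f^*\bar x,\qquad x^*R_0\bar x=\frac{t_2}{t_1+t_2}\bar\eta f^*\bar x.$$
These numbers have moduli less than $t_1$ and $t_2$ respectively, so both forms are positive definite on $\mathcal V$. The required identity holds on $x$ and $\bar x$.

Complete a basis of $\mathcal V$ with real vectors $e_k$. Since $\eta\notin\mathbb R$, the real off-diagonal blocks can be chosen so that $x^*(S_0+\eta R_0)e_k=f^*e_k$. Taking the remaining diagonal blocks large makes both matrices positive definite. □

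The number $t_1$ is chosen as follows.

- If $\mu<1$, then $\gamma_1+\gamma_2>\max(\kappa,|\gamma|)$, so $\gamma_1>0$. Take $t_1=\gamma_1$, which gives $\eta=i\varsigma$.
- If $\mu\ge1$, note that $t+|\gamma-t|$ is strictly increasing. It equals $\max(\kappa,|\gamma|)$ at some $t_0\ge0$, and solving for $|\gamma-t_0|$ gives $\gamma_2+\Gamma$. Take $t_1>t_0$ so close to $t_0$ that
$$\tfrac12|i\varsigma-\eta|^2t_2=t_2-\gamma_2<2\gamma_2(\Lambda+\epsilon/2). \tag{16}$$

The matrices $S_0+\eta R_0$, with $S_0$ and $R_0$ real symmetric, range over all complex symmetric matrices. Hence $(S_0,R_0)\mapsto x^*(S_0+\eta R_0)$ is onto, and there are real symmetric $S_N\to S_0$ and $R_N\to R_0$ with $x^*(S_N+\eta R_N)=f_N^*$. Our multipliers are
$$R=R_N,\qquad S=\tfrac12(\hat{\mathsf D}S_N-R_N). \tag{17}$$
The eigenvalues of $R$ are of order $1$, and those of $S$ are of order $N$.

**Lemma 5.** *With (17), for large $N$ and admissible $h$, every harmonic satisfies $q\ge c\,W(\omega)(|X|^2+|w|^2)$, where*
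$$W(\omega)=\begin{cases}N&\text{if }|h-h_*|>N^{-2},\\ \min\{N,\ N\Delta+\nu_*(|\omega|-\omega_*)^2\}&\text{otherwise.}\end{cases}$$

*Proof.* By conjugation we may assume $\omega>0$.

*Step 1: outside the box.* We have $q\ge|w|_S^2-|X|_{S+R}^2$, and $|X|\le\|B\||w|/(\omega-\|A\|)$ for $\omega>\|A\|$. So $q\ge cN(|X|^2+|w|^2)$ for $\omega\ge\omega_1$, where $\omega_1$ does not depend on $N$.

For $\omega\le\omega_1$, write $w=e^{-i\omega h}(X+\delta_0)$, so that $\chi(i\omega,h)X=e^{-i\omega h}B\delta_0$. On $[0,\omega_1]\times\mathcal I$, the function $\det\chi(i\omega,h)$ vanishes only at $(\omega_*,h_*)$. Its real Jacobian there is invertible, by transversality. Outside the box we therefore have $|X|+|w|\le CN^2|\delta_0|$.

Lemma 1 with $\varphi=u$, where $F_N\le1$, and the triangle inequality give
$$\|\xi\|_R\ge\sqrt\nu\,|\delta_0|_R-|X|_R.$$
By (10), $\nu$ grows faster than every power of $N$, uniformly for bounded $u>0$. Hence
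$$q\ge(c\nu N^{-4}-CN)(|X|^2+|w|^2)\ge N(|X|^2+|w|^2).$$

*Step 2: inside the box.* Insert (15) and (17) in (14). Using $|\mathsf D-\hat{\mathsf D}|\le CN\rho$ and $\rho|X|\le C|\delta|$, we get
$$q\ge\hat{\mathsf D}\operatorname{Re}\big[\bar\beta x^*(S_N+i\varsigma R)\delta\big]+\nu|\delta|_R^2-CN|\delta|^2 .$$
Since $x^*(S_N+\eta R)\delta=\lambda\beta$, this becomes
$$q\ge\hat{\mathsf D}|\beta|^2\operatorname{Re}\lambda+\hat{\mathsf D}\operatorname{Re}\big[(i\varsigma-\eta)\bar\beta x^*R\delta\big]+(1-o(1))\nu|\delta|_R^2 .$$

In case (i) the middle term vanishes. In case (ii), for a fixed small $\epsilon'>0$, Young's inequality and (12) bound it from below by
$$-(1-\epsilon')\nu|\delta|_R^2-\hat{\mathsf D}\,r_N\frac{t_2-\gamma_2+o(1)}{1-\epsilon'}|\beta|^2.$$
Admissibility gives $\operatorname{Re}\lambda\ge(2\gamma_2(\Lambda+\epsilon)-o(1))r_N$. By (16), the negative term in $|\beta|^2$ is at most a fixed fraction, less than one, of $\hat{\mathsf D}|\beta|^2\operatorname{Re}\lambda$.

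In both cases,
$$q\ge c\big(N\Delta|\beta|^2+\nu_*|\delta|^2\big).$$
The claim follows from $|X|^2+|w|^2\le C(|\beta|^2+|\delta|^2)$ and $\rho^2(|X|^2+|w|^2)\le C|\delta|^2$. □

### 5.3 The terminal cost

Lemma 5 does not by itself give (3b), and its margin vanishes as $h\to\hat h_N$. A time-domain estimate is needed.

Fix an admissible $h$. Consider any real trajectory of (2) on $(-\infty,0]$ that starts from rest at a finite time, with $w\in L_2$. Continue it for $t\ge0$ by the true delay system, with initial value $X(0)$ and initial profile
$$z_0=\sum_{k\le N}(2k+1)\Omega_k(0)\mathcal L_k.$$
For $t\ge0$, $\xi$ then consists of the projections of $z(\cdot,t)$, and all signals decay exponentially. Define
$$J=\int_{\mathbb R}q\,dt+\int_0^\infty\Big(\int_0^1|z|_R^2\,d\theta-\|\xi\|_R^2\Big)dt .$$
The last integrand is nonnegative by Bessel's inequality. Parseval's theorem and Lemma 5 give
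$$\int_{\mathbb R}W\big(|\hat X|^2+|\hat w|^2\big)d\omega\le C\int_{\mathbb R}q\,dt\le CJ. \tag{18}$$

**Lemma 6.** *For large $N$, all such trajectories satisfy $\int_0^h|w|^2dt\le CJ/N$.*

*Proof.* If $|h-h_*|>N^{-2}$, this follows from (18). Assume $|h-h_*|\le N^{-2}$, and put $U^2=|X(0)|^2+\int_0^h|w|^2dt$.

Let $s=s(h)$ and $\alpha=-\operatorname{Re}s$, so that $\alpha\asymp\Delta+|\hat h_N-h_*|$. For $h$ near $h_*$, all roots other than $s$ and $\bar s$ lie to the left of a line $\operatorname{Re}s=-2\alpha_0$, with $\alpha_0>0$ fixed. Shift the Laplace inversion contour of the fundamental matrix to $\operatorname{Re}s=-\alpha_0$ (Hale and Verduyn Lunel, 1993, Ch. 1). This gives, uniformly in $h$ and for some $x_0\in\mathbb C^n$,
$$X(t)=\operatorname{Re}(e^{st}x_0)+X_r(t),\qquad|X_r(t)|\le Ce^{-\alpha_0t}U,\qquad t\ge0. \tag{19}$$

*Step 1: $U\le C(|x_0|+\sqrt{J/N})$.* Let $\tau_0=2\pi/\omega_*$ and $Y=\operatorname{col}(X,w)$. Since $|e^{i\omega\tau_0}-1|^2\le CW/N$, (18) gives
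$$\|Y(\cdot+\tau_0)-Y\|_{L_2(\mathbb R)}\le C\sqrt{J/N}.$$
The equation $\dot X=AX+Bw$ gives $U\le C\|Y\|_{L_2(0,h)}$. Shifting $k$ times, with $k\tau_0\ge h$, and using (19),
$$U\le C|x_0|+Ce^{-\alpha_0k\tau_0}U+Ck\sqrt{J/N}.$$
A large fixed $k$ proves the claim.

*Step 2: $N|x_0|^2\le C(J+U^2)$.* Let $\tau=\lceil\sqrt{\nu_*}\rceil\tau_0$ and define
$$O_1X=\sqrt{N\Delta}\,X,\qquad O_2X=X(\cdot+\tau)-X,$$
$$O_3X=\sqrt{2N+3}\int_0^1X(\cdot-h\theta)\mathcal L_{N+1}(\theta)\,d\theta.$$
These operators have norm at most $2$ from $L_2(0,\infty)$ to $L_2(h,\infty)$.

Each satisfies $\|O_jX\|_{L_2(h,\infty)}^2\le CJ$. For $j=1,2$ this follows from (18), because $N\Delta\le W$ and $|e^{i\omega\tau}-1|^2\le CW$. For $j=3$ it follows from Bessel's inequality and the second term of $J$.

The operator $O_j$ multiplies $e^{st}$ by a scalar $o_j$. For small $\alpha$ and any $y\in\mathbb C^n$, we have $\int_h^\infty|\operatorname{Re}(e^{st}y)|^2dt\ge c|y|^2/\alpha$. Thus (19) yields
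$$\big(|o_1|^2+|o_2|^2+|o_3|^2\big)\,|x_0|^2/\alpha\le C(J+U^2).$$
It suffices to show $\sum_j|o_j|^2\ge cN\alpha$. We have $|o_1|^2=N\Delta$, and the remaining part of $\alpha$ is handled as follows.

- At an upper end, $sh/(2i)=u_*+O(N^{-2})$. So (7), (9) and (10) give $|o_3|^2\asymp\mathcal E_N/N^3\asymp N|\hat h_N-h_*|$.
- At a lower end, $\alpha\ge c\mathcal E_N$, so $|o_2|\ge1-e^{-c\mathcal E_N\sqrt{\nu_*}}$. Since $\mathcal E_N^2\nu_*\asymp N\mathcal E_N\to0$, we get $|o_2|^2\ge cN\mathcal E_N\asymp N|\hat h_N-h_*|$.

The two steps give $U^2\le C(J+U^2)/N$, which proves the lemma. □

**End of the proof of Theorem 2.** Integration along the characteristics of the transport equation gives
$$\int_0^\infty\big(|w|_S^2-|X|_S^2\big)dt=h\|\xi(0)\|_S^2,$$
$$\int_0^\infty\Big(\int_0^1|z|_R^2\,d\theta-|X|_R^2\Big)dt=h\int_0^1(1-\theta)|z_0|_R^2\,d\theta\le\int_0^h|w|_R^2\,dt.$$
By Lemma 6, for large $N$ and all admissible $h$,
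$$\int_{-\infty}^0q\,dt+h\|\xi(0)\|_S^2\ \ge\ J-\int_0^h|w|_R^2\,dt\ \ge\ \frac J2 .$$

Now fix $N$ and $h$. We have $\inf W>0$ and $q\ge\|\xi\|_R^2-|X|_{S+R}^2$. By (18), $J$ is therefore at least a positive multiple of $\int_{\mathbb R}(|\zeta|^2+|w|^2)dt$. By (2), this integral is in turn at least a positive multiple of $|\zeta(0)|^2$. So for some $\epsilon_0>0$,
$$\int_{-\infty}^0\big[q-\epsilon_0(|\zeta|^2+|w|^2)\big]dt+h\|\xi(0)\|_S^2\ge\epsilon_0|\zeta(0)|^2. \tag{20}$$

For a reachable $\zeta_0$, take the infimum of the integral in (20) over all trajectories from rest with $\zeta(0)=\zeta_0$. This is the required supply of Willems (1971, 1972). It is finite by (20), and hence it is a quadratic form $\zeta_0^\top P_1\zeta_0$. Concatenation of trajectories gives
$$2\zeta^\top P_1(\mathcal A\zeta+\mathcal Bw)\le q-\epsilon_0(|\zeta|^2+|w|^2)$$
for reachable $\zeta$. With (20), this proves (3a) and (3b) on the reachable subspace.

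The continuation described above drives any state to zero. So the uncontrollable block $\mathcal A_{22}$ in the Kalman decomposition of $(\mathcal A,\mathcal B)$ is Hurwitz. Let $P_2\succ0$ solve $P_2\mathcal A_{22}+\mathcal A_{22}^\top P_2=-I$. By a Schur complement, $P=\operatorname{diag}(P_1,kP_2)$ satisfies (3a) and (3b) for large $k$.

All admissible delays are thus certified. Together with Section 4.1 and Lemma 3, this proves the theorem. □

## 6. Numerical Examples and Discussion

The shadow ends below are computed from the scalar recurrence defining (5). No semidefinite program was solved, and the LMI values are quoted from the literature.

**Example 1.** The chatter model of Barreau et al. (2020), with $k=2$, has $B$ of rank one. Its crossing frequencies are approximately $2.241$, $2.719$, $4.509$ and $4.603$. The three positive ends of its first two pockets satisfy $\mu<1$.

| $N$ | Published endpoint | Frequency casting the shadow | End of the shadow |
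|---|---|---|---|
| 0 | 0.062 | 2.241 | 0.0628 |
| 2 | 0.854 | 4.603 | 0.8544 |
| 5, 7 | 0.859 | 4.603 | 0.8592 |
| 5 | 1.123 | 4.509 | 1.1226 |
| 7 | 1.117 | 4.509 | 1.1169 |
| 5, 7 | 1.264 | 2.719 | 1.2642 |
| 7 | 2.83 | 4.509 | 2.83 |
| 7 | 3.36 | 4.603 | 3.45 |

Every published endpoint but the last is the end of a shadow, to within one unit of its last digit. At these small orders, Theorem 1 proves only that the shadows cannot be entered, so the equality is an observation. The last row shows that other obstructions can be active at low order. Theorem 1 also proves that the third pocket, which begins near $2.74$, is invisible for $N\le5$, since $4.603\times2.74>12$.

**Example 2.** The standard benchmark
$$A=\begin{bmatrix}-2&0\\0&-0.9\end{bmatrix},\qquad B=\begin{bmatrix}-1&0\\-1&-1\end{bmatrix}$$
has $\omega_*^2=0.19$ and $\cos(\omega_*h_*)=-0.9$. Here $x$ is real and $\operatorname{Re}(1/\gamma)=h_*+0.9>0$, so $\mu<1$. The equation $F_N=1$ becomes
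$$h^2=20\quad(N=0),\qquad19h^4-440h^2+2400h-24000=0\quad(N=1).$$
The positive roots, $4.472$ and $6.059$, are the familiar bounds obtained with the Jensen and Wirtinger inequalities (Seuret and Gouaisbaut, 2013). Those tests apply Bessel's inequality to $\dot X$. On harmonics this multiplies $R$ by a positive scalar, so Theorem 1 applies to them too.

**Example 3.** Take $B=b\operatorname{diag}(-2,1)$ and $A=(I+B)\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, with $b>0$ small. Then $h_*=\pi/2$ is an upper end, with $\omega_*=1$ and $x=(1,i)^\top$. One finds $\gamma=ib/2+O(b^2)$ and $\kappa=3b/2+O(b^2)$. As $b\to0$, $\mu\to3$ and $\Lambda_*\to1/3$. For a fixed small $b$, the gap thus exceeds the shadow by a factor of order $N^4$.

The obstruction in this example is the conjugate term $\bar X$ in Lemma 3. It mixes the frequencies $\pm\omega$, as a time-periodic perturbation would. This agrees with the known link between constant scalings and time-varying uncertainty (Shamma, 1994).

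## 7. Conclusion & Perspectives

At a simple transversal end of a pocket, one index describes the conservatism of the Legendre IQC test at high order. For $\mu<1$, the certified endpoint is eventually a root of an explicit polynomial, and an upper end is approached faster than a lower end with the same $\omega_*h_*$. For $\mu\ge1$, the relative gap is $\big((\mu-\varsigma)^2/(4\mu)+o(1)\big)\mathcal E_N$.

Three questions remain open. The first is to bound the order from which the shadow is exact, which the examples suggest is often small. The second is to treat simultaneous or tangential crossings. The third is to find the corresponding shadows for the projection filters of higher-order partial differential equations.
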